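\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}[1]{\mathbb{I}_{\{ #1 \}}}
\newcommand{\Cov}{\mathrm{Cov}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf On Pairwise Independence \\ and the Divergence of Quantile-Based \\ Wigner-Ville Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small We study the Wigner-Ville representation of time-varying quantile-based spectra when serial dependence is restricted only within each approximating stationary process. If the array is generated by processes whose probability integral transforms are Lipschitz in $L^q$, $1<q<\infty$, and which are uniformly $\alpha$-mixing at every polynomial rate, the representation holds in $L^r$ for $r<\min\{3,(4q+2)/(q+2)\}$. Above that exponent it can fail even when these processes are i.i.d. Bivariate conditions cannot replace mixing. We construct a locally strictly stationary array, Lipschitz in $L^q$ for all finite $q$, with pairwise independent approximating processes. Its classical Wigner-Ville spectrum converges in mean square. Its median-based spectrum at mid-sample tends to infinity in modulus, along a subsequence, at almost every frequency.

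\medskip
\noindent{\bf Keywords}: Copula-based spectrum, Local stationarity, Pairwise independence, Quantile-based spectrum, Wigner-Ville spectrum.
\end{abstract}

\section{Introduction}

A locally stationary time series comes with two natural time-varying spectra. One is the spectrum of the stationary process that approximates it near a given date. The other, the Wigner-Ville spectrum, is computed from the covariances of the series itself. Their asymptotic agreement, discovered by Dahlhaus~(1996), is the standard justification for treating the former as \emph{the} spectrum of the series.

Quantile-based spectra (Li 2008; Dette et al.~2015) replace the observations with indicators of quantile crossings. Birr et al.~(2017) extended them to nonstationary arrays, and Birr et al.~(2016) connected that extension with the Wigner-Ville spectrum of the indicators. Their result rests on a summability condition, Assumption~(A), which restricts the dependence between observations made in entirely different regimes. One would rather assume only that each approximating process is weakly dependent, and that these processes vary smoothly. Since the whole theory is bivariate, one might even expect conditions on their bivariate distributions to be enough.

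This paper determines how far such an improvement can go. We consider arrays $X_{t,T}=X_{t/T}(t)$, where the probability integral transform of $X_u(t)$ is Lipschitz in $u$ for the $L^q$ norm, $1<q<\infty$. If the processes $\{X_u(t)\}$ are $\alpha$-mixing at every polynomial rate, uniformly in $u$, the quantile-based Wigner-Ville spectrum converges in $L^r$ for all $r$ below
\begin{equation}\label{rq}
r_q:=\min\Big\{3,\ \frac{4q+2}{q+2}\Big\}
\end{equation}
(Proposition~\ref{pos}). This exponent cannot be increased, even when every $\{X_u(t)\}$ is i.i.d.\ (Proposition~\ref{sharp}). For the customary choice $q=2$ it equals $5/2$.

Our main example (Proposition~\ref{main}) shows that the expectation about bivariate conditions is wrong. Its approximating processes are pairwise independent, so that all their copula spectra are flat, and the Lipschitz condition holds for every finite $q$. The classical Wigner-Ville spectrum converges in $L^r$ for all $r<3$. Yet, at mid-sample and along a subsequence of sample sizes, the median-based one explodes at almost every frequency. The classical and quantile-based theories thus differ on this point.

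The paper is organized as follows. Section~2 reviews the classical results, and Section~3 sets up the quantile-based framework. Section~4 contains the representation result. Section~5 contains the two examples, from which the insufficiency of bivariate conditions is deduced.

\section{Classical Wigner-Ville spectra}

The Wigner-Ville spectrum (Martin and Flandrin 1985) of a square-integrable array $\{X_{t,T}\}$ at time $t_0$ is
\[
W_{t_0,T}(\omega):=\frac1{2\pi}\sum_{s\in\Z}\Cov\big(X_{\lfloor t_0+s/2\rfloor,T},X_{\lfloor t_0-s/2\rfloor,T}\big)e^{-i\omega s}.
\]
Dahlhaus~(1996, Theorem~2.2) proved that $W_{\lfloor uT\rfloor,T}$ converges in mean square to the local spectral density when the transfer function is H\"older continuous, with index larger than $1/2$, in time and frequency. Mean-square results were later obtained for time-varying moving averages (Dahlhaus 2012), functional time series (van Delft and Eichler 2018) and continuous-time models (Bitter et al.~2021).

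For nonlinear models, smoothness in time is usually expressed by a bound on $\|X_u(t)-X_v(t)\|_q$; see Zhou and Wu~(2009) and Dahlhaus et al.~(2019). The latter also advocate placing assumptions on the stationary approximations. Their functional dependence measures refer to a common innovation sequence, however, and so directly control $\Cov(X_u(s),X_v(0))$ for $u\ne v$. The dependence conditions used below involve only the law of each approximating process. We are not aware of earlier sharp exponents or counterexamples in that setting.

\section{Copula spectral densities for Lipschitz families}

\begin{defin}[Birr et al.~2017]\label{lss}
An array $\{X_{t,T}\}$ is \emph{locally strictly stationary (of order two)}, with strictly stationary approximating processes $\{X_u(t)\}$, if for some $L$, all $u\in(0,1)$ and all $1\le t,t'\le T$, the distribution functions of $(X_{t,T},X_{t',T})$ and $(X_u(t),X_u(t'))$ differ, in supremum norm, by at most
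\[
L\big(\max(|t/T-u|,|t'/T-u|)+1/T\big).
\]
\end{defin}

We shall work with arrays that are built from their approximating processes.

\begin{defin}
A \emph{generating family} is a collection of jointly strictly stationary processes $\{X_u(t),\,t\in\Z\}$, $u\in[0,1]$, with continuous marginal distribution functions $G^u$. With the convention $X_u=X_0$ for $u<0$ and $X_u=X_1$ for $u>1$, it generates the array $X_{t,T}:=X_{t/T}(t)$.
\end{defin}

Put $U_u(t):=G^u(X_u(t))$, and let $x_s$ be the point of $[0,1]$ closest to $\lfloor t_0+s/2\rfloor/T$. The time-varying copula spectral density and the quantile-based Wigner-Ville spectrum are
\[
\mathfrak f^u(\omega,\tau_1,\tau_2):=\frac1{2\pi}\sum_{s\in\Z}\gamma^u_s\, e^{-i\omega s},\qquad
\mathfrak W_{t_0,T}(\omega,\tau_1,\tau_2):=\frac1{2\pi}\sum_{s\in\Z}\gamma_{t_0;T}(s)\,e^{-i\omega s},
\]
where, by joint stationarity,
\begin{align*}
\gamma^u_s&=\Cov\big(\I{U_u(s)\le\tau_1},\I{U_u(0)\le\tau_2}\big),\\
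\gamma_{t_0;T}(s)&=\Cov\big(\I{U_{x_s}(s)\le\tau_1},\I{U_{x_{-s}}(0)\le\tau_2}\big).
\end{align*}
Series with square-summable coefficients are understood as elements of $L^2$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|_r$ for the norm of $L^r((-\pi,\pi],d\omega/2\pi)$.

Assumption~(A) of Birr et al.~(2016) requires $\sum_s|\gamma_{t_0;T}(s)|$ to be bounded uniformly in $t_0,T,\tau_1,\tau_2$. Their Proposition~1 states that, for locally strictly stationary arrays with continuous margins, $\mathfrak W_{\lfloor uT\rfloor,T}$ then tends to $\mathfrak f^u$ uniformly in $\omega$.\footnote{The proof uses that the tails of these sums are uniformly small, as they are under the mixing condition on the array given there. Assumption~(A) should be read in that sense. Boundedness alone allows $X_{t,T}=\varepsilon_t+\varepsilon_{t-T}$ with Gaussian white noise $\varepsilon_t$, for which $\mathfrak W-\mathfrak f=\cos(T\omega)/(12\pi)$ at the median.} In place of (A), we consider the following assumptions, where $1<q<\infty$ and $\delta>1$.

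\begin{description}
\item[(L$_q$)] There exists $L<\infty$ such that $\|U_u(0)-U_v(0)\|_q\le L|u-v|$ for all $u,v$.
\item[(M$_\delta$)] There exists $C<\infty$ such that, for each $u$, the strong mixing coefficients of $\{X_u(t)\}$ satisfy $\alpha_u(h)\le Ch^{-\delta}$, $h\ge1$.
\end{description}
When $G^u(x)$ is Lipschitz in $(u,x)$, Assumption (L$_q$) follows from the usual condition $\|X_u(0)-X_v(0)\|_q\le L|u-v|$.

\section{Asymptotic representation without Assumption (A)}

\begin{prop}\label{pos}
Consider a generating family. Fix $u,\tau_1,\tau_2\in(0,1)$, put $t_0=\lfloor uT\rfloor$, and let $T\to\infty$.
\begin{enumerate}
\item[(a)] If {\rm(L$_q$)} holds, and {\rm(M$_\delta$)} holds for every $\delta$, then $|\mathfrak W_{t_0,T}-\mathfrak f^u|_r\to0$ for $1\le r<r_q$.
\item[(b)] Assume {\rm(L$_q$)}. If {\rm(M$_\delta$)} holds with $1/q+1/\delta<1$, or if $q>2$ and each $\{X_v(t)\}$ is four-wise independent, then $|\mathfrak W_{t_0,T}-\mathfrak f^u|_2\to0$.
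\item[(c)] If $v\mapsto X_v(0)$ is Lipschitz in $L^2$, and the $\{X_v(t)\}$ have uniformly bounded spectral densities $f(v,\cdot)$, then $|W_{t_0,T}-f(u,\cdot)|_r\to0$ for $1\le r<3$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof.} We start with two inequalities. If jointly stationary processes $V$ and $V'$ have spectral densities bounded by constants $f$ and $f'$, their cross-spectral density is bounded by $\sqrt{ff'}$. By M.~Riesz's theorem, its Fourier series converges in $L^R$ for $1<R<\infty$, and for every finite or infinite interval $I\subset\Z$,
\begin{equation}\label{riesz}
\Big|\sum_{s\in I}\Cov(V(s),V'(0))e^{-i\omega s}\Big|_R\le C_R\sqrt{ff'}.
\end{equation}

Next, Proposition~4 of Dedecker and Doukhan~(2003) gives, for bounded centered variables $\xi_1,\dots,\xi_n$ and $\kappa\ge2$,
\[
\Big\|\sum_{t=1}^n\xi_t\Big\|_\kappa^2\le2\kappa\sum_{t=1}^n\max_{t\le l\le n}\Big\|\xi_t\sum_{s=t}^l\E(\xi_s\mid\xi_1,\dots,\xi_t)\Big\|_{\kappa/2}.
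\]
Take $\xi_t=c_t(V(t)-\E V(t))$, where $V(t)=g(U_x(t))$ and $|g|\le1$. Under (M$_\delta$), each conditional expectation is bounded by $2|c_s|$ and has $L^1$ norm at most $C|c_s|(1+s-t)^{-\delta}$. For $\kappa<2\delta$, the right-hand side is therefore at most
\[
C\sum_{t\le s}|c_tc_s|(1+s-t)^{-2\delta/\kappa}\le C\sum_t c_t^2 .
\]
Under four-wise independence, expanding the fourth moment gives $\|\sum\xi_t\|_4^2\le C\sum c_t^2$, so we may take $\kappa=4$. By duality, as in the ``level-one'' inequality of Talagrand~(1996), every random variable $D$ with $|D|\le2$ satisfies
\begin{equation}\label{level}
\Big(\sum_{t\in\Z}\Cov(D,V(t))^2\Big)^{1/2}\le C\|D\|_{\kappa/(\kappa-1)}\le C\|D\|_1^{1-1/\kappa}.
\end{equation}

We now smooth the indicators and discretize rescaled time. For $j\ge0$, let
\[
\varphi_j(y):=\min\{1,\max\{0,1-2^j(y-\tau_1)\}\},
\]
and put $\psi_0:=\varphi_0$ and $\psi_j:=\varphi_j-\varphi_{j-1}$ for $j\geq1$. On $[0,1]$, the function $\psi_j$ is bounded by one, is $2^j$-Lipschitz, and vanishes outside an interval of length $2^{1-j}$. Let $w_j:=2^{-j(1+1/q)}$, and let $[x]_j$ be the point of $u+w_j\Z$ closest to $x$. Put $V^j_x(t):=\varphi_j(U_{[x]_j}(t))$. For $j\ge1$, we have $V^j_x-V_x^{j-1}=\sum_{k=0}^jD^{jk}_x$, where
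\[
D^{jj}_x:=\psi_j(U_{[x]_j}),\qquad D_x^{jk}:=\psi_k(U_{[x]_j})-\psi_k(U_{[x]_{j-1}})\quad(k<j).
\]
For $k<j$, H\"older's inequality and (L$_q$) yield
\begin{equation}\label{D1}
\|D_x^{jk}(0)\|_1\le C\,2^kw_j\,2^{-k(1-1/q)}=C\,2^{k/q}w_j .
\end{equation}
The same bound holds for $k=j$, since $2^{j/q}w_j=2^{-j}$. Under (M$_\delta$), the spectral density of $\psi_k(U_x(t))$, hence also that of $D^{jk}_x$, is at most
\begin{equation}\label{D2}
C\sum_{h\ge0}\min\{2^{-k},(1+h)^{-\delta}\}\le C\,2^{-k(1-1/\delta)}.
\end{equation}
In both (a) and (b), the spectral densities of the $V_x^j$ are uniformly bounded.

Define $\tilde V^j_x$ and $\tilde D_x^{jk}$ in the same way from $\tau_2$, and let
\[
\mathfrak W^j_T(\omega):=\frac1{2\pi}\sum_s\Cov\big(V^j_{x_s}(s),\tilde V^j_{x_{-s}}(0)\big)e^{-i\omega s}.
\]
Then $2\pi(\mathfrak W_T^j-\mathfrak W_T^{j-1})=\sum_{k\le j}\mathcal R_{jk}$, where $\mathcal R_{jk}$ has coefficients
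\[
\Cov\big(D^{jk}_{x_s}(s),\tilde V^j_{x_{-s}}(0)\big)+\Cov\big(V^{j-1}_{x_s}(s),\tilde D^{jk}_{x_{-s}}(0)\big).
\]
Since $x_s$ is monotone, $\Z$ splits into at most $C/w_j$ intervals on which $[x_{\pm s}]_j$ and $[x_{\pm s}]_{j-1}$ are constant. Apply \eqref{level} and \eqref{D1} on each of them and use Parseval's identity. Alternatively, apply \eqref{riesz} and \eqref{D2} and use the triangle inequality. This gives, uniformly in $T$,
\begin{equation}\label{two}
|\mathcal R_{jk}|_2\le Cw_j^{-1/2}(2^{k/q}w_j)^{1-1/\kappa},\qquad
|\mathcal R_{jk}|_R\le Cw_j^{-1}2^{-k(1-1/\delta)/2}.
\end{equation}

In case (b), only the first bound is needed. It is at most $C2^{-j(1-1/q-2/\kappa)/2}$, and we can choose $\kappa$ with $1/q+2/\kappa<1$. In case (a), we may assume $2<r<r_q$. Interpolating the two bounds gives $|\mathcal R_{jk}|_r\le C2^{ak+bj}$ where, as $\delta,\kappa,R\to\infty$,
\[
b\to\Big(1+\frac1q\Big)\Big(1-\frac3r\Big),\qquad a+b\to\frac12+\frac1q-\frac1r\Big(2+\frac1q\Big).
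\]
Both limits are negative by \eqref{rq}, and $ak+bj\le j\max(b,a+b)$. In either case, with $r=2$ in (b),
\begin{equation}\label{unif}
\sum_{j\ge1}\sup_T|\mathfrak W^j_T-\mathfrak W_T^{j-1}|_r<\infty .
\end{equation}
The limit of $\mathfrak W_T^j$ as $j\to\infty$ is $\mathfrak W_{t_0,T}$, because $V_x^j(t)$ and $\tilde V_x^j(t)$ converge boundedly in probability to the corresponding indicators.

Now fix $j$. Then $\mathfrak W^j_T$ is a sum of boundedly many sections of Fourier series of bounded functions, taken from a finite list that does not depend on $T$. For large $T$, one section corresponds to $[x_s]_j=[x_{-s}]_j=u$ and contains all $|s|\le w_jT/2$. By Riesz's theorem, that section converges in $L^r$ and the others tend to zero. In view of \eqref{unif}, $\mathfrak W_{t_0,T}$ converges in $L^r$. Its limit is $\mathfrak f^u$, since $\gamma_{t_0;T}(s)\to\gamma_s^u$ for each $s$. This proves (a) and (b).

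For (c), repeat the argument with $w_j=2^{-j}$ and $V^j_x=\tilde V_x^j=X_{[x]_j}$. There is a single increment $D^j_x=V_x^j-V_x^{j-1}$, with $\|D_x^j(0)\|_2\le Cw_j$. Bounded spectral densities give the first inequality in \eqref{level} with $\kappa=2$, for every $D\in L^2$. The bounds \eqref{two} become $Cw_j^{1/2}$ and $Cw_j^{-1}$, which yield \eqref{unif} for $r<3$. \hfill$\qed$

\section{Divergence of quantile-based Wigner-Ville spectra}

Call a generating family \emph{regular} if
\begin{itemize}
\item every $X_u(t)$ is uniform on $[-1,1]$;
\item it has a causal representation $X_u(t)=H(u,\epsilon_t,\epsilon_{t-1},\dots)$ with i.i.d.\ $\epsilon_t$;
\item its array satisfies Definition~\ref{lss}, with approximating processes $\{X_u(t)\}$;
\item each $\mathfrak W_{t_0,T}$ is a trigonometric polynomial.
\end{itemize}
Write $\mathfrak M_T(\omega):=\mathfrak W_{\lfloor T/2\rfloor,T}(\omega,1/2,1/2)$ for the median-based spectrum at mid-sample. In both examples below, its intended limit is the constant $1/(8\pi)$.

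\begin{prop}\label{sharp}
For each $1<q<\infty$, there exist a regular family satisfying {\rm(L$_q$)} and a sequence $T_k\to\infty$ such that every $\{X_u(t)\}$ is i.i.d., while $|\mathfrak M_{T_k}|_r\to\infty$ for all $r>r_q$.
\end{prop}

\begin{prop}\label{main}
There exist a regular family satisfying {\rm(L$_q$)} for all $q<\infty$ and a sequence $T_k\to\infty$ such that
\begin{enumerate}
\item[(a)] every $\{X_u(t)\}$ is pairwise independent, and is $\alpha$-mixing at a geometric rate depending on $u$;
\item[(b)] $|W_{\lfloor uT\rfloor,T}-1/(6\pi)|_r\to0$ for all $u\in(0,1)$ and $1\le r<3$;
\item[(c)] $|\mathfrak M_{T_k}(\omega)|\to\infty$ for almost every $\omega$.
\end{enumerate}
\end{prop}

\subsection{Reduction to a single sample size}

Let $\Delta(X,X')$ be the total variation distance between the law of $(X,X')$ and the product of its margins. It does not increase when $X$ and $X'$ are transformed separately, possibly using independent auxiliary variables.

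A \emph{pattern} consists of jointly strictly stationary processes $\{Y(t)\}$ and $\{Z_v(t)\}$, $v\in[0,1]$, continuous in $v$ and with margins uniform on $[-1,1]$, such that
\begin{description}
\item[(P1)] $\{Y(t)\}$ is pairwise independent, and $\Delta(Z_v(t),Z_{v'}(t'))\le C|v-v'|$ for $t\ne t'$;
\item[(P2)] $\|Z_v(0)-Z_{v'}(0)\|_q\le C_q|v-v'|$;
\item[(P3)] for all $t,t'$, each of $Z_0(t)$ and $Z_1(t)$ is independent of $Y(t')$.
\end{description}
By (P1), each $\{Z_v(t)\}$ is pairwise independent. Given a pattern and an integer $N$, put $v(s):=\lfloor s/2\rfloor/N-2$ and
\begin{equation}\label{Q}
Q(\omega):=\sum_{s:\,0<v(s)<1}\E\big[\sgn Z_{v(s)}(s)\,\sgn Y(0)\big]\cos(s\omega).
\end{equation}
The next lemma is a condensation of singularities.

\begin{lemma}\label{glue}
Consider patterns indexed by $m\ge1$, with constants in {\rm(P1)} and {\rm(P2)} independent of $m$, together with integers $N_m\to\infty$ and the polynomials $Q_m$ given by \eqref{Q}. Let $a_m\to\infty$. There exist a regular family satisfying {\rm(L$_q$)}, increasing sequences $m_k$ and $T_k$, and numbers $\beta_k$ with $\beta_k^2a_{m_k}\to\infty$, such that
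\[
\sup_\omega\Big|\mathfrak M_{T_k}(\omega)-\frac{\beta_k^2}{4\pi}Q_{m_k}(\omega)\Big|\le1 .
\]
Each $\{X_u(t)\}$ is pairwise independent and geometrically $\alpha$-mixing. It is i.i.d.\ if all the processes $\{Y(t)\}$ and $\{Z_v(t)\}$ are. The construction does not involve~$q$.
\end{lemma}

\noindent\textbf{Proof.} We use two operations. First, let $F_\lambda$, $\lambda\in[0,1]$, be the distribution function of $(1-\lambda)R+\lambda R'$, with $R,R'$ independent and uniform on $[-1,1]$, and put
\[
\Pi_\lambda(x,y):=2F_\lambda\big((1-\lambda)x+\lambda y\big)-1,\qquad x,y\in[-1,1].
\]
Then $\Pi_\lambda(R,R')$ is uniform on $[-1,1]$, $\Pi_0(x,y)=x$, $\Pi_1(x,y)=y$, and $\Pi_\lambda$ is odd. As the density of $F_\lambda$ is at most one, $\Pi_\lambda(x,y)$ is $8$-Lipschitz in $\lambda$.

Second, to \emph{restart} a pattern at rate $\nu\in(0,1)$, replace it at each time, independently with probability $\nu$, by a fresh independent copy. The result is a causal function of i.i.d.\ innovations, each consisting of a coin and a copy, and it satisfies $\alpha(h)\le(1-\nu)^h$. Two variables at lag $s\ge0$ keep their joint law with probability $(1-\nu)^s$ and are independent otherwise. Hence (P1)--(P3) are preserved. An i.i.d.\ process remains i.i.d.

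We choose the parameters inductively, starting from $\beta_1=1/10$. Given $\beta_k$, take $m_k>m_{k-1}$ so large that
\begin{equation}\label{old}
\beta_k^2a_{m_k}\ge k\qquad\text{and}\qquad\sum_{l<k}\ \sum_{s\ge N_{m_k}}(1-\nu_l)^s\le1 .
\end{equation}
Take $\nu_k$ so small that restarting pattern $m_k$ at rate $\nu_k$ changes $Q_{m_k}$ by at most one, uniformly in $\omega$. Set $T_k:=N_{m_k}/\beta_k$, an even integer, and $\beta_{k+1}:=1/(10T_k)$. Let $(Y^k,Z^k)$ be the restarted patterns, and let $R(t)$ be i.i.d.\ uniform on $[-1,1]$, all these objects being independent.

The zones $J_k:=\{u:\beta_k\le|u-1/2|\le4\beta_k\}$ are disjoint. For $u\in J_k$, write
\[
x:=|u-1/2|/\beta_k,\quad \lambda:=\min\{x-1,1,4-x\},\quad v:=\min\{1,\max\{0,x-2\}\}.
\]
When $u\in J_k$ and $|R(t)|\le\beta_k$, define
\[
X_u(t):=\begin{cases}\beta_k\Pi_\lambda\big(R(t)/\beta_k,Y^k(t)\big),&u<1/2,\\[2pt]
\beta_k\Pi_\lambda\big(R(t)/\beta_k,Z^k_v(t)\big),&u>1/2.\end{cases}
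\]
In all other cases, let $X_u(t):=R(t)$.

Each $X_u$ involves at most one pattern. The assertions on margins, causality, independence and mixing follow. Since $X_u=R$ outside the zones, each $\mathfrak W_{t_0,T}$ is a finite sum. Within a zone, $v$ varies only when $\lambda=1$, and $X_u=R$ at the endpoints. Thus $u\mapsto X_u(0)$ is $\max(8,C_q)$-Lipschitz in $L^q$.

Let $t\ne t'$. Then $X_u(t)$ and $X_{u'}(t')$ are independent unless $u,u'$ lie in the same $J_k$ and at least one exceeds $1/2$. If both do, $\Delta\le C\beta_k^2|v-v'|\le C|u-u'|$. If only one does, $\Delta\le\beta_k^2\le|u-u'|$. Hence $\Delta(X_{t,T},X_{t',T})\le C|t-t'|/T$, which implies Definition~\ref{lss}.

Finally, take $T=T_k$, $t_0=T/2$, $N=N_{m_k}$ and $\tau_1=\tau_2=1/2$. The coefficient $\gamma_{t_0;T}(s)$ is even in $s$ and equals $1/4$ at $s=0$. For $s>0$, it involves the rescaled times $1/2+\lfloor s/2\rfloor/T$ and $1/2-\lceil s/2\rceil/T$. By (P3), it vanishes unless both lie in some $J_l$ and $2\beta_l<\lfloor s/2\rfloor/T<3\beta_l$. This cannot happen for $l>k$. For $l<k$, we have $s\ge N$ and $|\gamma_{t_0;T}(s)|\le(1-\nu_l)^s$, so \eqref{old} applies. For $l=k$, the condition reads $0<v(s)<1$. Then $\lambda=1$ at both times, and
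\[
\gamma_{t_0;T}(s)=\tfrac14\beta_k^2\,\E\big[\sgn Z^k_{v(s)}(s)\,\sgn Y^k(0)\big].
\]
Summing over $s$ gives the result. \hfill$\qed$

\medskip

In both examples, $[0,1]$ is divided into $n$ equal cells with centers $v_j=(2j-1)/(2n)$. For $v$ in cell $j$, we put
\[
\lambda(v):=\min\{1,\max\{0,2-8n|v-v_j|\}\}.
\]
Thus $\lambda(v)=1$ if $|v-v_j|\le1/(8n)$, and $\lambda(v)=0$ if $|v-v_j|\ge1/(4n)$.

\subsection{Independent approximating processes}

\noindent\textbf{Proof of Proposition~\ref{sharp}.} Let $B=8m$. Take $\rho=1$ if $q\ge4$, and $\rho=1/B$ if $q<4$. Put
\[
n:=\lceil\rho^{-1-1/q}(\rho B)^{1/2}\rceil,\qquad N:=nB,\qquad l_j:=4n+2j-1 .
\]
Divide $\Z$ into consecutive blocks of length $B$, with a uniformly random offset. Declare each time \emph{active} independently with probability $\rho$. Let $\mathcal G$ be generated by the offset and the active set, and let $\varepsilon,\varepsilon'$ be independent standard Gaussian white noises, independent of $\mathcal G$.

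In block $k$, let $K_k$ be the number of active times. Let $\zeta_k$ be $B^{-1/2}$ times the sum of the $\varepsilon(t)$ over the block. If $K_k>0$, let $\zeta_k'$ be $K_k^{-1/2}$ times the sum of the $\varepsilon'(t)$ over its active times; note that then $K_k\ge\rho B$. For $v$ in cell $j$ and $t$ active in block $k$, put $\phi=\pi\lambda(v)/2$ and
\[
\varepsilon_v(t):=\varepsilon'(t)+K_k^{-1/2}\big\{(\cos\phi-1)\zeta'_k+\sin\phi\ \zeta_{k-l_j}\big\}.
\]
With $\Phi$ the standard normal distribution function, set $Y(t):=2\Phi(\varepsilon(t))-1$ and, at active times, $Z_v(t):=\rho\{2\Phi(\varepsilon_v(t))-1\}$. At inactive times, $Z_v(t)$ is an independent variable, constant in $v$ and uniform on $\{\rho<|x|\le1\}$.

Given $\mathcal G$, we have replaced the component $\zeta'_k$ of a standard Gaussian vector by $\cos\phi\,\zeta_k'+\sin\phi\,\zeta_{k-l_j}$, and different blocks use different $\zeta$'s. For fixed $v$, the $\varepsilon_v(t)$ are therefore conditionally i.i.d.\ standard normal. It follows that $\{Z_v(t)\}$ is i.i.d.\ uniform.

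Property (P3) holds because $\lambda(0)=\lambda(1)=0$. Given $\mathcal G$, the increment $\varepsilon_v(t)-\varepsilon_{v'}(t)$ is centered Gaussian, with standard deviation at most
\begin{equation}\label{sd}
Cn(\rho B)^{-1/2}|v-v'|\le C\rho^{-1-1/q}|v-v'| .
\end{equation}
Multiplying by $\rho\cdot\rho^{1/q}$ gives (P2). For active $t\ne t'$, the variables $\varepsilon_v(t)$ and $\varepsilon_v(t')$ are conditionally uncorrelated, so \eqref{sd} also bounds the conditional correlation of $\varepsilon_v(t)$ and $\varepsilon_{v'}(t')$. By Pinsker's inequality, a Gaussian pair with correlation $\varrho$ has $\Delta\le C|\varrho|$. Both times are active with probability $\rho^2$, whence
\[
\Delta(Z_v(t),Z_{v'}(t'))\le C\rho^{1-1/q}|v-v'|,
\]
and (P1) follows.

Let $s$ be active in block $k$ and let $v$ lie in cell $j$. The conditional correlation of $\varepsilon_v(s)$ and $\varepsilon(0)$ is $(K_kB)^{-1/2}\sin\phi$ if $0$ is in block $k-l_j$, and zero otherwise. The signs of a centered Gaussian pair have correlation $(2/\pi)\arcsin\varrho$, so all coefficients of $Q$ are nonnegative.

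If $|s-l_jB|\le B/8$, then $|v(s)-v_j|\le1/(8n)$, and the blocks of $s$ and $0$ are $l_j$ apart with probability at least $7/8$. Given the offset and the activity of $s$, the mean of $K_k$ is at most $2\rho B$. By Jensen's inequality, the coefficient at lag $s$ is at least $c\sqrt\rho/B$, with $c>0$. There are at least $nB/8$ such lags, and $Q$ has degree less than $6N$. Consequently $Q(\omega)\ge cn\sqrt\rho$ for $|\omega|\le1/(6N)$, and
\[
|Q|_r\ge cn\sqrt\rho\,(nB)^{-1/r}\ge
\begin{cases}cB^{(1-3/r)/2},&q\ge4,\\ cB^{1/2+1/q-(2+1/q)/r},&q<4.\end{cases}
\]
The exponent is positive for $r>r_q$. Lemma~\ref{glue}, with $a_m=\log B$, concludes the proof. \hfill$\qed$

\subsection{Pairwise independent approximating processes}

Observations within $1/p$ of the median can change sign far more than $p$ times without violating (P2). We look for $n\gg p$ sign sequences, all carried by the same pairwise independent set of density $1/p$, and each strongly correlated with a different linear filter of $\sgn Y$.

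Several ingredients are classical. Random affine maps produce pairwise independent variables (Joffe 1974). The function $\chi$ below is a bent function (Rothaus 1976). Stationary pairwise independent sequences were used as counterexamples to the central limit theorem by Janson~(1988) and Bradley~(1989). The exact correction of margins in Lemma~\ref{couple} is in the spirit of Alon et al.~(2003).

Let $\V:=\mathbb F_2^{2m}$, $p:=4^m$, and
\begin{equation}\label{bent}
\chi(x):=(-1)^{x_1x_2+\dots+x_{2m-1}x_{2m}}=p^{-1/2}\sum_{\xi\in\V}\chi(\xi)(-1)^{\xi\cdot x},\qquad x\in\V .
\end{equation}
The identity is immediate for $m=1$, and follows in general by taking products. For $b\in\V^M$, $y\in\mathbb F_2^M$ and $\xi\in\V$, write
\[
y^\xi:=(y_l+\xi\cdot b_l)_{l\le M}\in\mathbb F_2^M,\qquad \Sigma_\xi:=M^{-1/2}\sum_{l=1}^M(-1)^{y_l^\xi}.
\]

\begin{lemma}\label{couple}
For each $m$, there exist $M$ and a random element $(b,y,\eta)$ of $\V^M\times\mathbb F_2^M\times\{-1,1\}$ such that $b$ is uniform, each $y^\xi$ is uniform, and $\E[\eta\,\chi(\xi)\Sigma_\xi]\ge1/3$ for all $\xi\in\V$.
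\end{lemma}

\noindent\textbf{Proof.} Let $\E_0$ refer to the uniform law of $(b,y)$, and let $M\to\infty$ through odd values, so that $\Sigma_\xi\neq0$. Denote by $\mathcal F_0,\dots,\mathcal F_p$ the $\sigma$-fields generated by $b$ and by the individual $y^\xi$. They are pairwise independent. Indeed, $y^\xi$ is independent of $b$, and $y^\xi+y^{\xi'}$ is a uniformly distributed function of $b$ when $\xi\ne\xi'$.

Let $f_0$ equal $2^{p-2}$ if all the $\chi(\xi)\Sigma_\xi$ have the same sign, and zero otherwise. Given $b$, the vector $(\Sigma_\xi)$ is a normalized sum of independent, bounded, centered vectors. Its covariances $M^{-1}\sum_l(-1)^{(\xi+\xi')\cdot b_l}$ tend to $\I{\xi=\xi'}$ in probability. Given $y^{\xi_0}$, the vector $(\Sigma_\xi)_{\xi\ne\xi_0}$ is again such a sum, with identity covariance matrix. The multivariate central limit theorem thus gives $\E_0[f_0\mid\mathcal F_k]\to1/2$ in probability, for every $k$.

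Put $\iota:=1/(8p+8)$. Let $f_1$ equal $f_0$ where all these conditional expectations are at most $1/2+\iota$, and zero elsewhere. Then $\E_0[f_1\mid\mathcal F_k]$ is at most $1/2+\iota$ and tends to $1/2$ in $L^2$. For large $M$, the mean $\mu:=\E_0f_1$ satisfies $|\mu-1/2|\le\iota$, so that
\[
f_2:=1-\mu-\sum_{k=0}^p\big(\E_0[f_1\mid\mathcal F_k]-\mu\big)\ge\frac14-\iota>0 .
\]
By pairwise independence, $\E_0[f_1+f_2\mid\mathcal F_k]=1$ for all $k$. Under the density $f_1+f_2$, therefore, $b$ and each $y^\xi$ are still uniform. Let $\eta$ have conditional mean $f_1\sgn(\Sigma_0)/(f_1+f_2)$ given $(b,y)$. Then
\[
\E[\eta\,\chi(\xi)\Sigma_\xi]=\E_0\big[f_1|\Sigma_\xi|\big]\to\tfrac12\sqrt{2/\pi}>\tfrac13 ,
\]
which proves the lemma. \hfill$\qed$

\medskip

\noindent\textbf{Proof of Proposition~\ref{main}.} Fix $m$, and take $M$ from Lemma~\ref{couple}. Put $n:=m^6p$, $d:=nM$, and $H_j:=\{(j-1)M+1,\dots,jM\}$.

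\medskip
\emph{Step 1: a random field on the cube.} Concatenate $n$ independent copies of the triple in Lemma~\ref{couple}. This gives $b\in\V^d$, $y\in\mathbb F_2^d$ and signs $\eta_1,\dots,\eta_n$, the $j$th copy occupying the coordinates $H_j$. Independently, draw $b_0\in\V$ and $\sigma\in\{-1,1\}$ uniformly. For $z\in\{0,1\}^d$, put $\ell(z):=b_0+\sum_{l=1}^dz_lb_l$, and call $z$ \emph{active} if $\ell(z)=0$. Define, for $1\le j\le n$,
\begin{align*}
S_0(z)&:=\sigma(-1)^{y\cdot z}\chi(\ell(z))=\sigma p^{-1/2}\sum_\xi\chi(\xi)(-1)^{\xi\cdot b_0+y^\xi\cdot z},\\
S_j(z)&:=\sigma\eta_j(-1)^{y\cdot z}\,\I{\ell(z)=0}=\sigma\eta_j\,p^{-1}\sum_\xi(-1)^{\xi\cdot b_0+y^\xi\cdot z},
\end{align*}
where we used \eqref{bent}. In a product of two such sums, averaging over $b_0$ leaves only the diagonal terms.

Let $z\ne z'$. Each $y^\xi$ is uniform, so $\E S_j(z)S_j(z')=0$ for $0\le j\le n$. As $b$ is uniform, $\ell(z)$ and $\ell(z')$ are independent and uniform. Because of $\sigma$, all moments of odd total degree vanish. Since $1,x,x^2$ span the functions on $\{-1,0,1\}$, each field $S_j$ is pairwise independent. For $j,j'\ge1$, the law of $(S_j(z),S_{j'}(z'))$ likewise agrees with the product law at every point having a zero coordinate. Hence
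\begin{equation}\label{cross}
\Delta(S_j(z),S_{j'}(z'))\le p^{-2}.
\end{equation}

Let $D$ be the set of coordinates at which $z$ and $z'$ differ, and let $j\ge1$. By independence of the $n$ copies, $\E S_j(z)S_0(z')=0$ unless $D\subset H_j$. In that case,
\begin{equation}\label{g}
\E S_j(z)S_0(z')=p^{-1/2}g_D,\qquad g_D:=\frac1p\sum_\xi\chi(\xi)\,\E\Big[\eta_j\prod_{l\in D}(-1)^{y^\xi_l}\Big].
\end{equation}
These coefficients satisfy
\begin{equation}\label{gb}
\sum_{l\in H_j}g_{\{l\}}^2\ge\frac19,\qquad\Big|\sum_{D\subset H_j}g_D\prod_{l\in D}x_l\Big|\le1\quad\text{for }x\in[-1,1]^{H_j}.
\end{equation}
The first bound follows from Cauchy--Schwarz, since $\sum_lg_{\{l\}}\ge\sqrt M/3$ by Lemma~\ref{couple}. By multilinearity, the second needs checking only at vertices $x$. There the sum is the average over $\xi$ of $\chi(\xi)\E[\eta_j\mid(-1)^{y^\xi_l}=x_l,\ l\in H_j]$.

\medskip
\emph{Step 2: transfer to $\Z$.} For a large integer $N$ and $l\in H_j$, set
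\[
h_l:=2^{l-1}+2^d\big\lfloor2^{1-d}N(2+v_j)+N^{l/(d+1)}\big\rfloor .
\]
Let $O$ be uniform on $\{0,\dots,2^d-1\}$. As $h_l\equiv2^{l-1}$ modulo $2^d$, every integer has a unique representation $t=O+2^dk+h\cdot z$, with $k\in\Z$ and $z\in\{0,1\}^d$. Attach an independent copy of the field to each $k$, and let $S_j(t)$ be the value at $z$ in copy $k$. The resulting processes are jointly strictly stationary. Conditioning on $O$ shows that each is pairwise independent and that \eqref{cross} holds at distinct times.

Let $R_1,R_2,R_3$ be further independent i.i.d.\ sequences, uniform on $[-1,1]$. Put $Y(t):=S_0(t)|R_1(t)|$. For $v$ in cell $j$ and $t$ active, put
\[
Z_v(t):=p^{-1}\,\Pi_{\lambda(v)}\big(R_2(t),S_j(t)|R_3(t)|\big).
\]
At inactive times, $Z_v(t)$ is an independent variable, constant in $v$ and uniform on $\{1/p<|x|\le1\}$. All margins are uniform on $[-1,1]$.

We check that this is a pattern, with constants free of $m$ and $N$. Property (P3) holds because $\lambda(0)=\lambda(1)=0$ and $S_0(t')$ is a fair sign given the active set. Property (P2) holds with constant $8np^{-1-1/q}=8m^64^{-m/q}$, which is bounded in $m$ for every $q$. For (P1), suppose first that $|v-v'|<1/(2n)$. Then either $v,v'$ share a cell or one of $\lambda(v),\lambda(v')$ is zero. Activity is determined by any $S_j$, $j\geq1$, so $Z_v(t)$ and $Z_{v'}(t')$ depend on the field through the same $S_j$, and are independent. If $|v-v'|\ge1/(2n)$, then \eqref{cross} gives $\Delta\le2np^{-2}|v-v'|$, and $np^{-2}$ is bounded.

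\medskip
\emph{Step 3: the polynomial $Q$.} The label $z'$ of time $0$ is uniform on the cube. For $e\in\{-1,0,1\}^d$ with $|e|$ nonzero entries, $z'+e$ lies in the cube with probability $2^{-|e|}$. By \eqref{g},
\[
\E S_j(s)S_0(0)=p^{-1/2}\sum_{e:\ \supp e\subset H_j,\ h\cdot e=s}2^{-|e|}g_{\supp e}.
\]
Since $\Pi_\lambda$ is odd, $\E[\sgn Z_v(s)\sgn Y(0)]$ is a multiple of this quantity for $v$ in cell $j$, and equals it when $\lambda(v)=1$.

For $\supp e\subset H_j$, we have $v(h\cdot e)\to(2+v_j)\sum_le_l-2$ as $N\to\infty$. This limit is $v_j$ if $\sum_le_l=1$, and lies outside $[0,1]$ otherwise. For large $N$, therefore,
\[
Q(\omega)=p^{-1/2}\sum_{j=1}^n\Gamma_j(\omega h),\qquad
\Gamma_j(\theta):=\sum_{\substack{\supp e\subset H_j\\ \sum_l e_l=1}}2^{-|e|}g_{\supp e}\cos(e\cdot\theta).
\]
Expanding the products of cosines shows that
\[
\Gamma_j(\theta)=\frac1{2\pi}\int_{-\pi}^\pi\Big\{\sum_{D\subset H_j}g_D\prod_{l\in D}\cos(\theta_l+\phi)\Big\}\cos\phi\,d\phi ,
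\]
so $|\Gamma_j|\le1$ by \eqref{gb}.

Let $\theta$ be uniform on the torus $(-\pi,\pi]^d$. The $\Gamma_j(\theta)$ are then i.i.d.\ and centered. The cosines in their definition are orthogonal, and the terms with $|e|=1$ contribute at least $1/72$ to the variance, by \eqref{gb}. The Berry--Esseen theorem yields, with an absolute constant $C$,
\[
\mathbb P\Big(p^{-1/2}\Big|\sum_{j=1}^n\Gamma_j(\theta)\Big|\le m\Big)\le Cm\sqrt{p/n}=Cm^{-2}.
\]

The powers $N^{l/(d+1)}$ have distinct orders of growth, all below $N$. Hence $|k\cdot h|\to\infty$ as $N\to\infty$, for each nonzero $k\in\Z^d$. By Weyl's criterion, if $\omega$ is uniform on $(-\pi,\pi]$, then $\omega h$ modulo $2\pi$ converges in law to $\theta$. We can thus choose $N=N_m\ge m$ such that $\{\omega:|Q_m(\omega)|\le m\}$ has normalized measure at most $2Cm^{-2}$. By the Borel--Cantelli lemma, for almost every $\omega$, we have $|Q_m(\omega)|>m$ for all large $m$.

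Lemma~\ref{glue}, with $a_m=m$, now gives (a) and (c). Each $\{X_u(t)\}$ is white noise with variance $1/3$, and $X_u=2U_u-1$, so (b) follows from Proposition~\ref{pos}(c).~\hfill$\qed$

\medskip

Each approximating process in Proposition~\ref{main} has the bivariate distributions of i.i.d.\ uniform noise. We obtain the following consequence.

\begin{corol}
Consider any condition on the bivariate distributions of the individual approximating processes that is met when all of them are i.i.d.\ uniform on $[-1,1]$. Even for regular families satisfying {\rm(L$_q$)} for every finite $q$, this condition does not imply that $\mathfrak W_{\lfloor uT\rfloor,T}(\cdot,\tau_1,\tau_2)$ converges in measure for all $u,\tau_1,\tau_2$.
\end{corol}

Both examples have unbounded Wigner-Ville spectra, and so violate Assumption~(A). They do not affect the unicity of $\mathfrak f^u$, since Definition~\ref{lss} identifies the bivariate laws of $\{X_u(t)\}$ as limits of those of the array. Our results do not settle the boundary case $r=r_q$. Nor do they cover three-wise independence, which lies between Proposition~\ref{main} and Proposition~\ref{pos}(b).

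\begin{thebibliography}{99}\small
\bibitem{AGM} Alon, N., Goldreich, O., and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. \emph{Information Processing Letters}, 88:107--110.
\bibitem{B16} Birr, S., Dette, H., Hallin, M., Kley, T., and Volgushev, S. (2016). On Wigner-Ville spectra and the unicity of time-varying quantile-based spectral densities. arXiv:1611.07253 (the version cited here). Journal version: \emph{Journal of Time Series Analysis}, 39:242--250, 2018.
\bibitem{B17} Birr, S., Volgushev, S., Kley, T., Dette, H., and Hallin, M. (2017). Quantile spectral analysis for locally stationary time series. \emph{Journal of the Royal Statistical Society Ser.~B}, 79:1619--1643.
\bibitem{BSS} Bitter, A., Stelzer, R., and Str\"oh, B. (2021). Continuous-time locally stationary time series models. arXiv:2104.13796.
\bibitem{Br} Bradley, R. C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. \emph{Probability Theory and Related Fields}, 81:1--10.
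\bibitem{D96} Dahlhaus, R. (1996). On the Kullback-Leibler information divergence of locally stationary processes. \emph{Stochastic Processes and their Applications}, 62:139--168.
\bibitem{D12} Dahlhaus, R. (2012). Locally stationary processes. \emph{Handbook of Statistics}, 30:351--413.
\bibitem{DRW} Dahlhaus, R., Richter, S., and Wu, W. B. (2019). Towards a general theory for nonlinear locally stationary processes. \emph{Bernoulli}, 25:1013--1044.
\bibitem{DD} Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. \emph{Stochastic Processes and their Applications}, 106:63--80.
\bibitem{DHKV} Dette, H., Hallin, M., Kley, T., and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: An $L_1$-approach to spectral analysis. \emph{Bernoulli}, 21:781--831.
\bibitem{Ja} Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics}, 23:439--448.
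\bibitem{Jo} Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability}, 2:161--162.
\bibitem{Li} Li, T.-H. (2008). Laplace periodogram for time series analysis. \emph{Journal of the American Statistical Association}, 103:757--768.
\bibitem{MF} Martin, W. and Flandrin, P. (1985). Wigner-Ville spectral analysis of nonstationary processes. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 33:1461--1470.
\bibitem{Ro} Rothaus, O. S. (1976). On ``bent'' functions. \emph{Journal of Combinatorial Theory Ser.~A}, 20:300--305.
\bibitem{Ta} Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica}, 16:243--258.
\bibitem{vDE} van Delft, A. and Eichler, M. (2018). Locally stationary functional time series. \emph{Electronic Journal of Statistics}, 12:107--170.
\bibitem{ZW} Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. \emph{Annals of Statistics}, 37:2696--2729.
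\end{thebibliography}

\end{document}
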